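\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp margins for global extinction in mean-field competitive spreading on bilayer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-field $SI_1SI_2S$ model on two overlapping, strongly connected layers, where an unwanted process faces a competitor that is endemic on its own. Watkins, Nowzari, Preciado and Pappas showed that extinction of the unwanted process is locally exponentially stable exactly when its invasion number $\cR$ is below one. We determine how far below one $\cR$ must be to guarantee extinction from every state in which the competitor is present. On directed layers with heterogeneous rates, $\cR\,S(\kappa)<1$ suffices, where $\kappa$ measures the mismatch between the left Perron vectors of the layers and $S$ is Specht's ratio. This is one case of a criterion in weighted $\ell^p$ norms. On undirected layers, with $\kappa$ the mismatch between the healing rates, $(\cR/\kappa)^{1/4}+(\kappa\cR^3)^{1/4}<2$ suffices. Both margins are the best possible functions of $\kappa$. For posynomial costs, they lead to convex allocation programs that guarantee global extinction at an explicitly bounded extra cost.
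\end{abstract}

\section{Introduction}

A benign behavior can be used against a harmful one, since every node it occupies is unavailable to its rival. Watkins, Nowzari, Preciado and Pappas \cite{W} built a resource allocation method on this effect. Their main theorem says that the mean-field equilibrium at which an unwanted process $\cA$ is absent and its competitor $\cB$ is endemic is locally exponentially stable if and only if a spectral radius $\cR$ is less than one. They then enforce $\cR<1$ at least cost by geometric programming.

That guarantee concerns small outbreaks. An intervention often begins only after $\cA$ is widespread, and by then $\cA$ may have displaced the competitor on which the design relies. This paper finds the safety margin on $\cR$ that makes the guarantee global.

\paragraph*{Literature review}
The $SI_1SI_2S$ model was developed in \cite{Wei,Sahneh}, and the allocation method of \cite{W} extends the single-layer method of \cite{Preciado}. The model is now known to be a monotone system, and its two single-process equilibria can be stable simultaneously \cite{YAL,YAJ}. Thus $\cR<1$ alone does not imply global extinction. Decentralized feedback for the model is studied in \cite{GYA}.

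The global criteria that we know for directed layers either ignore competition \cite{Liu} or ask $\cB$ to dominate $\cA$ throughout the network. Domination has been expressed through row sums \cite{Santos,YAL}, through individual rates \cite{Janson,YAL}, and through endemic profiles \cite{YAL,GLBU}. For undirected layers with homogeneous rates, Doshi, Mallick and Eun \cite{Doshi} state a criterion that uses the invasion numbers of both processes. Remark~\ref{rem:two} shows that such a criterion does not hold in the generality considered here.

The closest methods come from Lotka--Volterra competition with symmetric dispersal. There, He and Ni \cite{HeNi} deduced global dynamics from local stability by a cubic integral inequality. Their argument was adapted to nonlocal kernels by Bai and Li \cite{BaiLi} and to patches by Chen, Shi, Shuai and Wu \cite{CSSW}. Zhou and Xiao \cite{ZX} allowed the two species different symmetrizing weights, provided that interspecific competition is weak enough. That proviso is unavailable here, because the processes exclude each other completely. We borrow from these papers the idea of testing the equilibrium equations against a power of the difference of two equilibria.

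\paragraph*{Statement of contributions}
We work with the mean-field model of \cite{W}, with heterogeneous rates and strongly connected layers on possibly different node sets. We assume that the layers overlap and that $\cB$ is endemic on its own.

Our main result, Theorem~\ref{thm:main}, is a sufficient condition for global extinction that needs neither symmetry nor domination. It gives an explicit margin on $\cR$ for every such network (Corollary~\ref{cor:perron}), and it contains the domination criteria (Corollary~\ref{cor:dom}). Theorem~\ref{thm:und} gives the margin for undirected layers with arbitrary healing rates. Its endpoint, where the healing rates are proportional and no margin is needed, is the counterpart of \cite{HeNi,BaiLi}; our contribution there is the nonproportional case. Theorems~\ref{thm:design} and~\ref{thm:gp} incorporate the margins into convex programs and bound the resulting costs. Theorem~\ref{thm:sharp} shows that both margins are optimal in the worst case over networks with a given mismatch. They need not be necessary for an individual network.

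\subsection{Notation and Mathematical Review}

\paragraph*{Vectors and Matrices}
Products, quotients, powers and inequalities of vectors are entrywise, and $u\gg v$ means $u_i>v_i$ for all $i$. The spectral radius is denoted by $\rho$. A nonzero irreducible nonnegative matrix $M$ has positive left and right eigenvectors for $\rho(M)$, unique up to scale, called its Perron vectors. If $M\ge0$, $u\gg0$ and $Mu\le Ru$, then $\rho(M)\le R$. For $p\in[1,\infty)$ and $m\gg0$, we write $\|\xi\|_{p,m}=(\sum_i m_i|\xi_i|^p)^{1/p}$, and we use the same symbol for the induced matrix norm. The following bound is classical.

\begin{prop}[Schur Test]\label{prop:schur}
Let $M\ge0$ and $u,v\gg0$. If $Mu\le v$ and $\sum_i m_iv_i^{p-1}M_{ij}\le R\,m_ju_j^{p-1}$ for all $j$, then $\|M\|_{p,m}^p\le R$.
\end{prop}
\begin{proof}
H\"older's inequality gives $|(M\xi)_i|^p\le v_i^{p-1}\sum_jM_{ij}u_j^{1-p}|\xi_j|^p$. Multiply by $m_i$ and sum over $i$.
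\end{proof}

\paragraph*{Means}
For $\kappa\ge1$, \emph{Specht's ratio} is
\begin{equation}\label{eq:S}
S(\kappa)=\max_{0\le a\le1}\frac{1-a+a\kappa}{\kappa^{a}}
=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa},\qquad S(1)=1 .
\end{equation}

\begin{prop}[Specht \cite{Specht}]\label{prop:specht}
If $\omega$ is a probability vector and all $k_i$ lie in $[1,\kappa]$, then $\sum_i\omega_ik_i\le S(\kappa)\exp(\sum_i\omega_i\log k_i)$.
\end{prop}
\begin{proof}
Write $\sum_i\omega_ik_i=1-a+a\kappa$ with $a\in[0,1]$. The logarithm lies above its chord on $[1,\kappa]$, so $\sum_i\omega_i\log k_i\ge a\log\kappa$.
\end{proof}

\paragraph*{Geometric Programming}
A posynomial is a positive linear combination of products of real powers of positive variables. Its logarithm is convex in the logarithms of the variables. Hence minimizing a posynomial under upper bounds on posynomials, and under equalities between single terms, is a convex problem in those coordinates \cite{Boyd}.

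\section{Model and Problem Statement}

The processes $\cA$ and $\cB$ spread on strongly connected digraphs $(V^A,E^A)$ and $(V^B,E^B)$, each with at least one edge. Loops are allowed. Each edge $(j,i)$ carries a positive spreading rate, $\beta^\cA_{ji}$ or $\beta^\cB_{ji}$, and absent edges have rate zero. Each node of a layer has a positive healing rate, $\delta_i^\cA$ or $\delta_i^\cB$. A layer is \emph{undirected} if its spreading rates are symmetric. We assume that the overlap $O=V^A\cap V^B$ is nonempty. For a vector $k$ that is positive on $O$, we put
\[
\osc(k)=\max_{i\in O}k_i\Big/\min_{i\in O}k_i .
\]

Let $A_{ij}=\beta^\cA_{ji}/\delta_i^\cA$ and $B_{ij}=\beta^\cB_{ji}/\delta_i^\cB$. Let $x$ and $y$ be the prevalences of $\cA$ and $\cB$, extended by zero outside their layers, and let $s=\one-x-y$. The mean-field equations of \cite{W} are
\begin{equation}\label{eq:model}
\dot x_i=\delta_i^\cA\big(s_i(Ax)_i-x_i\big)\quad(i\in V^A),\qquad
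\dot y_i=\delta_i^\cB\big(s_i(By)_i-y_i\big)\quad(i\in V^B).
\end{equation}
The state space $\Delta=\{x\ge0,\ y\ge0,\ s\ge0\}$ is compact, convex and forward invariant. In a product such as $\diag(s)B$, the vector is restricted to the layer of the matrix.

By the theorem of Lajmanovich and Yorke \cite{LY}, process $\cB$ alone dies out if $\rho(B)\le1$. If $\rho(B)>1$, it has an equilibrium $\bar y$ with $0\ll\bar y\ll\one$ on $V^B$ that attracts every nonzero solution. We assume $\rho(B)>1$ throughout. We write $\bar x$ for the corresponding equilibrium of $\cA$ alone, with $\bar x=0$ if $\rho(A)\le1$. Put
\[
z=\one-\bar y,\qquad \cR=\rho\big(\diag(z)A\big).
\]
The matrix $J_{11}=\diag(\delta^\cA)(\diag(z)A-I)$ is Hurwitz exactly when the \emph{invasion number} $\cR$ is below one. The result that we improve therefore reads as follows.

\begin{prop}[Local Stability {\cite[Theorem 1]{W}}]\label{prop:local}
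The equilibrium $(0,\bar y)$ is locally exponentially stable if and only if $\cR<1$.
\end{prop}

We say that \emph{global extinction} holds if $(0,\bar y)$ is locally exponentially stable and attracts every solution in $\Delta$ with $y(0)\ne0$. Every such solution then converges exponentially fast.

We will use the known monotonicity of the model \cite{Santos,YAL,Doshi}. Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$. In the coordinates $(x,-y)$, the Jacobian of \eqref{eq:model} has nonnegative off-diagonal entries throughout $\Delta$. Applying this to the difference of two solutions, and to the velocity of one solution, gives two facts.
\begin{itemize}
\item[(M1)] The flow preserves $\preceq$. This remains true if the smaller solution has larger healing rates $\delta^\cA$, all other rates being equal.
\item[(M2)] If $\dot x\le0$ and $\dot y\ge0$ initially, these inequalities persist and the solution converges to an equilibrium. The same holds with both inequalities reversed.
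\end{itemize}
Comparison with the solution from $(0,\one)$ shows that $\limsup_{t\to\infty}y(t)\le\bar y$ for every solution. In particular, $y\le\bar y$ at every equilibrium. The equilibrium equations also give $s\gg0$, and show that each of $x$ and $y$ is either zero or positive on its whole layer.

The next three sections address the following questions.
\begin{itemize}
\item[(a)] Which margin below $\cR=1$ guarantees global extinction?
\item[(b)] Can this margin be enforced by convex optimization, and at what cost?
\item[(c)] Would a smaller margin suffice?
\end{itemize}

\section{Extinction Conditions}

\begin{problem}[Global Extinction]
Find conditions for global extinction that can be checked from the rates and from $\bar y$, without locating the other equilibria of \eqref{eq:model}.
\end{problem}

Call an equilibrium $(x,y)\in\Delta$ an \emph{obstruction} if $x\ne0$ and $\rho(\diag(s)B)\le1$. The first lemma is a reduction of a kind that is standard for competitive systems \cite{HSW}.

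\begin{lem}[Reduction to Equilibria]\label{lem:red}
If $\cR<1$ and there is no obstruction, then global extinction holds.
\end{lem}
\begin{proof}
The argument is given in the Appendix.
\end{proof}

To exclude obstructions, we associate a Markov chain with the competitor. The matrix
\begin{equation}\label{eq:P}
P_{ij}=z_iB_{ij}\bar y_j/\bar y_i\qquad(i,j\in V^B)
\end{equation}
is irreducible and stochastic. Let $\pi$ be its stationary distribution. Then $\pi$ is proportional to $\ell^\cB\bar y$, where $\ell^\cB$ is the left Perron vector of $\diag(z)B$. A \emph{profile} is a vector $q$ on $V^A$ with $0<q_i\le\bar y_i$ on $O$ and $q_i=0$ elsewhere. The main example is the restriction of $\bar y$. We also need the function
\[
h(r)=\begin{cases}1-1/r,&0<r\le1,\\ r-1,&r\ge1.\end{cases}
\]
Like the logarithm, it is strictly increasing and concave, and $h(1/r)=-h(r)$.

The next lemma says that $\cA$ can hold back $\cB$ only by depleting susceptible nodes, on average, where $\cA$ itself is concentrated. The first step of its proof is a weighted form of an inequality of Friedland and Karlin \cite{FK}, to which it reduces when $y=0$ and $H=\log$.

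\begin{lem}[Displacement Inequality]\label{lem:key}
Let $(x,y)$ be an obstruction, $q$ a profile, and $p\ge1$. Then
\begin{equation}\label{eq:key}
\sum_{i\in O}\pi_i\Big(\frac{x_i}{q_i}\Big)^{p}H\Big(\frac{1-q_i}{s_i}\Big)\ge0
\end{equation}
for $H=\log$. If $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$, then \eqref{eq:key} also holds for $H=h$.
\end{lem}

\begin{proof}
On $V^B$, put $r=z/s$ and $c=(\one-y/\bar y)^p$. We first show that
\begin{equation}\label{eq:step}
\sum_{i\in V^B}\pi_ic_iH(r_i)\ge0 .
\end{equation}
If $y\neq0$, let $w=y$ and $\chi(\phi)=\max(1-\phi,0)^p$. If $y=0$, let $w$ be the right Perron vector of $\diag(s)B$ and let $\chi\equiv1$. In both cases $w\gg0$, $\diag(s)Bw\le w$, and $\chi$ is nonnegative and nonincreasing. The vector $\phi=w/\bar y$ satisfies $c_i=\chi(\phi_i)$ and $(P\phi)_i\le r_i\phi_i$. Since $H$ is increasing and concave,
\begin{equation}\label{eq:jensen}
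\sum_i\pi_ic_iH(r_i)\ge\sum_{i,j}\pi_iP_{ij}\,\chi(\phi_i)H(\phi_j/\phi_i).
\end{equation}
For $H=\log$, choose $F$ with $F'(\lambda)=\chi(e^\lambda)$. This function is concave, so
\[
\chi(\phi_i)\log(\phi_j/\phi_i)\ge F(\log\phi_j)-F(\log\phi_i).
\]
By stationarity, the right side sums to zero against $\pi_iP_{ij}$. For $H=h$ and symmetric $\pi_iP_{ij}$, the right side of \eqref{eq:jensen} equals
\[
\tfrac12\sum_{i,j}\pi_iP_{ij}\big(\chi(\phi_i)-\chi(\phi_j)\big)h(\phi_j/\phi_i),
\]
in which every term is nonnegative. This proves \eqref{eq:step}.

For $i\in V^B\setminus O$ we have $s_i=1-y_i\ge z_i$, so $H(r_i)\le0$. Hence \eqref{eq:step} remains true when the sum is restricted to $O$. For $i\in O$, put $r_i'=(1-q_i)/s_i\ge r_i$. It now suffices to prove
\begin{equation}\label{eq:term}
(x_i/q_i)^pH(r_i')\ge c_iH(r_i).
\end{equation}
There are three cases.
\begin{itemize}
\item If $r_i\ge1$, then $x_i+y_i\ge\bar y_i$. Thus $x_i/q_i\ge x_i/\bar y_i\ge1-y_i/\bar y_i$, while $H(r_i')\ge H(r_i)\ge0$.
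\item If $r_i'\le1$, then $x_i+y_i\le q_i$. Thus $x_i/q_i\le1-y_i/q_i\le1-y_i/\bar y_i$, while $0\ge H(r_i')\ge H(r_i)$.
\item If $r_i<1<r_i'$, the left side of \eqref{eq:term} is nonnegative and the right side is nonpositive.
\end{itemize}
In each case \eqref{eq:term} follows.
\end{proof}

\begin{theorem}[Global Extinction on Directed Layers]\label{thm:main}
Consider \eqref{eq:model} on overlapping, strongly connected layers with $\rho(B)>1$. Let $p\in[1,\infty)$, let $q$ be a profile, let $m\gg0$ be a weight on $V^A$, and let $\kappa\ge\osc(mq^p/\pi)$. If
\begin{equation}\label{eq:main}
\big\|\diag(\one-q)A\big\|_{p,m}^{\,p}\;S(\kappa)<1,
\end{equation}
then global extinction holds.
\end{theorem}

\begin{proof}
Let $M=\diag(\one-q)A$. Since $\diag(z)A\le M$ and $S(\kappa)\ge1$, we have $\cR\le\|M\|_{p,m}<1$. By Lemma~\ref{lem:red}, it remains to show that there is no obstruction. Suppose that $(x,y)$ is one. On $V^A$ put $r=(\one-q)/s$, so that $Mx=rx$.

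Multiplying $m$ by a constant does not change the matrix norm. We may therefore assume that $k_i=m_iq_i^p/\pi_i$ lies in $[1,\kappa]$ for $i\in O$. Put $k_i=1$ on $V^A\setminus O$, and let $\omega$ be the probability vector proportional to $mx^p/k$. On $O$ it is proportional to $\pi(x/q)^p$, and outside $O$ we have $r_i=1/s_i\ge1$. Lemma~\ref{lem:key} thus gives $\sum_i\omega_i\log r_i\ge0$. By the inequality of arithmetic and geometric means and by Proposition~\ref{prop:specht},
\[
\frac{\|Mx\|_{p,m}^p}{\|x\|_{p,m}^p}
=\frac{\sum_i\omega_ik_ir_i^p}{\sum_i\omega_ik_i}
\ge\frac{\exp\big(\sum_i\omega_i\log k_i+p\sum_i\omega_i\log r_i\big)}{\sum_i\omega_ik_i}
\ge\frac1{S(\kappa)} .
\]
This contradicts \eqref{eq:main}.
\end{proof}

A suitable weight turns the norm into the invasion number.

\begin{cor}[Margin on the Invasion Number]\label{cor:perron}
Let $\ell^\cA$ and $u$ be the left and right Perron vectors of $\diag(z)A$, and put
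\[
\kappa_p=\osc\Big(\frac{\ell^\cA}{\ell^\cB}\Big(\frac{\bar y}{u}\Big)^{p-1}\Big).
\]
Global extinction holds if $\cR^pS(\kappa_p)<1$ for some $p\ge1$. In particular, it holds if
\begin{equation}\label{eq:p1}
\cR\;S\big(\osc(\ell^\cA/\ell^\cB)\big)<1 .
\end{equation}
If $\kappa_p=1$ for some $p\ge1$, then global extinction holds if and only if $\cR<1$.
\end{cor}
\begin{proof}
Take $q=\bar y$ and $m=\ell^\cA u^{1-p}$, so that $\osc(mq^p/\pi)=\kappa_p$. Proposition~\ref{prop:schur} with $v=\cR u$ and $R=\cR^p$ gives $\|\diag(z)A\|_{p,m}\le\cR$. Now apply Theorem~\ref{thm:main}. The necessity of $\cR<1$ is Proposition~\ref{prop:local}.
\end{proof}

\begin{remark}[Size of the Margin]
As $\kappa\to1$, we have $S(\kappa)-1\sim(\log\kappa)^2/8$, so the margin is of second order in the mismatch. For example, $S(2)=2/(e\log2)<1.062$. Thus $\cR\le0.94$ suffices whenever $\ell^\cA/\ell^\cB$ varies by at most a factor of two on $O$, regardless of the number of nodes. If the layers share exactly one node, no margin is needed.
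\end{remark}

On undirected layers, the mismatch can be read directly from the healing rates. For $\kappa\ge1$, define
\begin{equation}\label{eq:theta}
\theta(\kappa)=\frac{2\sigma-1}{\sigma^2},\qquad\text{where $\sigma\ge1$ solves }\sigma^2(2\sigma-1)=\kappa .
\end{equation}
This function decreases continuously from $\theta(1)=1$, and $\theta(\kappa)\sim(16/\kappa)^{1/3}$ as $\kappa\to\infty$. Taking $\sigma=6/5$ and $\sigma=2$ shows that $\theta(2)>35/36$ and $\theta(12)=3/4$.

\begin{theorem}[Global Extinction on Undirected Layers]\label{thm:und}
Consider \eqref{eq:model} on overlapping, connected, undirected layers with $\rho(B)>1$, and let $\kappa\ge\osc(\delta^\cA/\delta^\cB)$. Global extinction holds if $\cR<\theta(\kappa)$, or equivalently if
\begin{equation}\label{eq:posy}
(\cR/\kappa)^{1/4}+(\kappa\cR^3)^{1/4}<2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\theta=\theta(\kappa)$ and note that $\kappa=\sigma^4\theta$. The left side of \eqref{eq:posy} increases with $\cR$, and at $\cR=\theta$ it equals $1/\sigma+\sigma\theta=2$. This proves the equivalence.

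Let $\cR<\theta$. By Lemma~\ref{lem:red}, we need only derive a contradiction from an obstruction $(x,y)$. On $O$, let $k$ be a constant multiple of $\delta^\cA/\delta^\cB$ with values in $[1,\kappa]$. Put $k_i=1$ on $V^A\setminus O$. On $V^A$, define $r=z/s$ and $\omega=\delta^\cA x^2/(kz)$.

Since $\delta_i^\cB B_{ij}$ is symmetric, $P$ is reversible, with $\pi$ proportional to $\delta^\cB\bar y^2/z$. Hence $\omega$ is proportional to $\pi(x/\bar y)^2$ on $O$. Outside $O$ we have $r_i\ge1$. Lemma~\ref{lem:key} with $p=2$ and $q=\bar y$ yields
\begin{equation}\label{eq:Bside}
\sum_{i\in V^A}\omega_ih(r_i)\ge0 .
\end{equation}

Next, consider the stochastic matrix $Q_{ij}=s_iA_{ij}x_j/x_i$ and the weight $\nu=\delta^\cA x^2/s=\omega kr$. The products $\nu_iQ_{ij}=\beta^\cA_{ji}x_ix_j$ are symmetric. Let $\psi=u/x$, where $u$ is the right Perron vector of $\diag(z)A$. Then $(Q\psi)_i/\psi_i=\cR/r_i$. By monotonicity, concavity and the identity $h(1/r)=-h(r)$,
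\begin{equation}\label{eq:Aside}
\sum_i\omega_ik_ir_i\,h(\theta/r_i)>\sum_i\nu_ih(\cR/r_i)\ge\sum_{i,j}\nu_iQ_{ij}h(\psi_j/\psi_i)=0 .
\end{equation}

Inequalities \eqref{eq:Bside} and \eqref{eq:Aside} are incompatible once we prove the scalar inequality
\begin{equation}\label{eq:scalar}
\sigma^2\theta\,h(r)+kr\,h(\theta/r)\le0\qquad(r>0,\ 1\le k\le\kappa).
\end{equation}
The left side is affine in $k$, so we check the two endpoints. The tangents to $h$ at $1$ and at $1/\sigma$ give
\[
h(v)\le v-1,\qquad h(v)\le\sigma^2(v-\theta)\qquad(v>0).
\]
For $k=1$, use the first bound at $v=r$ and the second at $v=\theta/r$. The left side of \eqref{eq:scalar} is then at most $\sigma^2\theta(r-1)+\sigma^2\theta(1-r)=0$. For $k=\kappa$, use the bounds in the opposite order. The left side is then at most $\sigma^4\theta(r-\theta)+\kappa(\theta-r)=0$.
\end{proof}

We now compare Theorem~\ref{thm:main} with the domination criteria.

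\begin{cor}[Domination as a Special Case]\label{cor:dom}
Let $V^A=V^B$ and $\rho(A)>1$. Suppose that one of the following holds:
(i) $\bar x\ll\bar y$;
(ii) every row sum of $A$ is less than every row sum of $B$;
(iii) $A\le B$ and $A\ne B$.
Then \eqref{eq:main} holds with $\kappa=1$ for some $p$, $q$ and $m$.
\end{cor}
\begin{proof}
In case (ii), evaluate the equilibrium equations at a largest entry of $\bar x$ and at a smallest entry of $\bar y$. This gives $\max_i\bar x_i\le1-1/\max_i(A\one)_i<1-1/\min_i(B\one)_i\le\min_i\bar y_i$. In case (iii), $\bar x$ is a subsolution for $\cB$ alone, so $\bar x\le\bar y$. Equality at a node $i$ would give $(A\bar x)_i=(B\bar y)_i$. The $i$th rows would then agree, and equality would hold at all in-neighbors of $i$, leading to $A=B$. So (i) holds in every case.

Choose $c>1$ with $q=c\bar x\le\bar y$. The matrix $M=\diag(\one-q)A$ satisfies $Mq=q(\one-c\bar x)/(\one-\bar x)\le\gamma q$ for some $\gamma<1$. With $m=\pi/q^p$,
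\[
\|M\xi\|_{p,m}\le\gamma\max_i|\xi_i/q_i|\le\gamma\,(\min_i\pi_i)^{-1/p}\|\xi\|_{p,m}.
\]
The constant on the right is below one for large $p$.
\end{proof}

The gain over domination can be arbitrarily large. On $n$ nodes, prescribe any $\bar y\in(0,1)^n$ and take $B=(\bar y/z)\one^T/(\one^T\bar y)$ and $A=(a/n)\one\one^T$. Both left Perron vectors equal $\one$, so global extinction holds exactly when $a<n/\sum_iz_i$. Domination requires $a<1/\max_iz_i$. The ratio of these thresholds can be made arbitrarily close to $n$.

\section{Optimal Resource Allocations}

We now fix the layer of $\cB$ and design $\beta=\beta^\cA$ and $\delta=\delta^\cA$. A \emph{design} has $\beta_{ij}>0$ on $E^A$ and $\underline\delta_i\le\delta_i<\hat\delta_i$, for given bounds $0<\underline\delta_i<\hat\delta_i$. Following \cite{W}, its cost is
\[
C(\beta,\delta)=\sum_{(i,j)\in E^A}f_{ij}(\beta_{ij})+\sum_{i\in V^A}g_i(\hat\delta_i-\delta_i),
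\]
where the $f_{ij}$ and $g_i$ are posynomials. Choose $d\ge0$ such that every exponent in every $f_{ij}$ is at least $-d$. Then
\begin{equation}\label{eq:scale}
C(c\beta,\delta)\le c^{-d}C(\beta,\delta)\qquad(0<c\le1).
\end{equation}
Let $C_{\rm loc}$ and $C_{\rm glob}$ be the infima of the cost under the constraints $\cR<1$ and global extinction, respectively. The program of \cite{W} targets $C_{\rm loc}$, which is at most $C_{\rm glob}$.

\begin{problem}[Allocation for Global Extinction]
Use convex optimization to find a design with global extinction, and bound its cost.
\end{problem}

Both programs below use positive variables, and they share the objective and constraints
\begin{equation}\label{eq:common}
\text{minimize}\quad\sum_{(i,j)\in E^A}f_{ij}(\beta_{ij})+\sum_{i\in V^A}g_i(\tau_i)
\qquad\text{subject to}\quad\underline\delta\le\eta,\quad\eta+\tau\le\hat\delta .
\end{equation}
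A feasible point is implemented as the design $(\beta,\hat\delta-\tau)$, whose cost equals the objective. The \emph{value} of a program is its infimum. Each program has one strict inequality. Imposing it with slack $\epsilon$ gives values that converge to this infimum as $\epsilon\to0$.

\begin{theorem}[Allocation on Directed Layers]\label{thm:design}
Fix $p\ge1$. Add to \eqref{eq:common} the variables $u,v,m,R,\kappa$ and the constraints
\begin{equation}\label{eq:prog1}
\begin{aligned}
&z_i\sum_j\beta_{ji}u_j\le\eta_iv_i&&(i\in V^A),\\
&\sum_im_iv_i^{p-1}z_i\beta_{ji}/\eta_i\le R\,m_ju_j^{p-1}&&(j\in V^A),\\
&1\le m_i\bar y_i^{\,p}/\pi_i\le\kappa&&(i\in O),\\
&R\,S(\kappa)<1 .
\end{aligned}
\end{equation}
This program is feasible and is convex in logarithmic variables. Each feasible point yields global extinction. For every design $(\beta,\delta)$ with $\cR<1$, the value of the program is at most $S(\kappa_p)^{d/p}\,C(\beta,\delta)$, where $\kappa_p$ is computed for that design as in Corollary~\ref{cor:perron}.
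\end{theorem}

\begin{proof}
By \eqref{eq:S}, $R\,S(\kappa)$ is a maximum of posynomials. All other constraints are posynomial, which proves convexity. At a feasible point, the implemented healing rates are at least $\eta$. Proposition~\ref{prop:schur} therefore gives $\|\diag(z)A\|_{p,m}^p\le R$, and Theorem~\ref{thm:main} applies.

Given a design with $\cR<1$, multiply $\beta$ by $c=S(\kappa_p)^{-1/p}$. This leaves the Perron vectors $\ell^\cA$ and $u$ unchanged. Take $\eta=\delta$, $\tau=\hat\delta-\delta$, $v=c\cR u$, $R=(c\cR)^p$ and $\kappa=\kappa_p$, and let $m$ be a suitable multiple of $\ell^\cA u^{1-p}$. All constraints hold, since $R\,S(\kappa)=\cR^p<1$. The cost bound is \eqref{eq:scale}. Finally, any design with small enough $\beta$ has $\cR<1$, so the program is feasible.
\end{proof}

Applied to the output of the method of \cite{W}, this theorem bounds the price of replacing a local guarantee by a global one. In the undirected case, the price can be bounded before anything is solved.

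\begin{theorem}[Allocation on Undirected Layers]\label{thm:gp}
Suppose that the layer of $\cB$ is undirected, that $E^A$ is symmetric, and that $f_{ij}=f_{ji}$. Let $K$ be the supremum of $\osc(\delta/\delta^\cB)$ over the allowed healing rates. Add to \eqref{eq:common} the variables $u,c,R,\kappa$ and the constraints
\begin{equation}\label{eq:prog2}
\begin{aligned}
&\beta_{ij}=\beta_{ji}&&((i,j)\in E^A),\\
&z_i\sum_j\beta_{ji}u_j\le R\,\eta_iu_i&&(i\in V^A),\\
&1\le c\,\eta_i/\delta_i^\cB\le\kappa&&(i\in O),\\
&(R/\kappa)^{1/4}+(\kappa R^3)^{1/4}<2 .
\end{aligned}
\end{equation}
Each feasible point of this geometric program yields global extinction, and its value $C^\star$ satisfies
\[
C_{\rm loc}\le C_{\rm glob}\le C^\star\le\theta(K)^{-d}\,C_{\rm loc}.
\]
Here $C_{\rm loc}$ and $C_{\rm glob}$ are taken over all designs, symmetric or not.
\end{theorem}

\begin{proof}
At a feasible point, the rates $(\beta,\eta)$ satisfy $\cR\le R<\theta(\kappa)$, so they give global extinction by Theorem~\ref{thm:und}. Raising the healing rates to $\hat\delta-\tau$ does not increase $\cR$. It also preserves convergence to $(0,\bar y)$, by (M1) and the bound $\limsup y(t)\le\bar y$. Hence $C_{\rm glob}\le C^\star$.

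For the last inequality we symmetrize, using the log-convexity argument of Kingman \cite{Kingman}. Take a design $(\beta,\delta)$ with $\cR<1$, and put $W=\diag(z/\delta)$ and $\tilde\beta_{ij}=\sqrt{\beta_{ij}\beta_{ji}}$. The matrices $W\beta^T$ and $W\beta$ both have spectral radius $\cR$. Let $u'$ and $u''$ be their right Perron vectors, and put $u=\sqrt{u'u''}$. The Cauchy--Schwarz inequality gives $W\tilde\beta u\le\cR u$. Termwise, $2f_{ij}(\tilde\beta_{ij})\le f_{ij}(\beta_{ij})+f_{ij}(\beta_{ji})$, so $C(\tilde\beta,\delta)\le C(\beta,\delta)$. The rates $\theta(K)\tilde\beta$ are feasible with $\eta=\delta$, $\tau=\hat\delta-\delta$, $\kappa=K$, $R=\theta(K)\cR$ and a suitable $c$. Apply \eqref{eq:scale} and take the infimum over designs.
\end{proof}

\begin{remark}
The simulations in \cite{W} use $f_{ij}(\beta)=1/\beta$, for which $d=1$. With these costs and $K\le2$, the value in Theorem~\ref{thm:gp} is within $3\%$ of both $C_{\rm loc}$ and $C_{\rm glob}$.
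\end{remark}

\section{Extremal Examples and Discussion}

This section shows that the margins cannot be reduced, and that the weight against which Theorem~\ref{thm:main} measures mismatch is forced. Both arguments use a rank-one matrix. Given $x,r,m\gg0$ and $p\ge1$, put
\begin{equation}\label{eq:rank}
M_{ij}=r_ix_i\,m_jx_j^{p-1}/\|x\|_{p,m}^p .
\end{equation}
Then $Mx=rx$, and H\"older's inequality gives $\|M\|_{p,m}=\|rx\|_{p,m}/\|x\|_{p,m}$.

\subsection{Optimality of the Margins}

Call a network \emph{bistable} if $\bar x\ne0$ and both $(\bar x,0)$ and $(0,\bar y)$ are locally exponentially stable. Global extinction fails for such a network.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\kappa>1$.
\begin{itemize}
\item[(a)] Let $p\ge1$ and $S(\kappa)^{-1/p}<\gamma<1$. There are a bistable network with $V^A=V^B$ and a weight $m$ such that $\osc(m\bar y^p/\pi)=\kappa$ and $\|\diag(z)A\|_{p,m}=\gamma$. For $p=1$, this network has $\cR=\gamma$ and $\osc(\ell^\cA/\ell^\cB)=\kappa$.
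\item[(b)] Let $\theta(\kappa)<\gamma<1$. There is a bistable undirected network on two nodes with $\osc(\delta^\cA/\delta^\cB)\le\kappa$ and $\cR=\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with a construction common to both parts. Let $P$ be an irreducible stochastic matrix, and let $r\gg0$ satisfy $\rho(\diag(1/r)P)=1$. For small $\epsilon>0$, put
\[
B=P/\epsilon,\qquad s=\epsilon/r,\qquad x=\one-s .
\]
Then $z=\epsilon\one$, the matrix \eqref{eq:P} is $P$, and $\rho(\diag(s)B)=1$. Let $A_0$ be irreducible and nonnegative with $\diag(s)A_0x=x$, and let $A=cA_0$ with $c>1$. At $(x,0)$ we have $\dot x\gg0$, so $\bar x\gg x$ by (M2). Consequently $\rho(\diag(\one-\bar x)B)<1$. Proposition~\ref{prop:local}, with the processes exchanged, shows that $(\bar x,0)$ is locally exponentially stable. The network is therefore bistable whenever $\cR<1$.

(a) By \eqref{eq:S}, there is a fraction $a\in(0,1)$ with an odd denominator $n$ such that $\kappa^a/(1-a+a\kappa)<\gamma^p$. Let $P$ be the permutation matrix of an $n$-cycle, and let all healing rates be one. Then $\pi$ and $\bar y$ are constant vectors. Put $m_i=\kappa$ on $an$ nodes and $m_i=1$ on the rest, and let $r_i=(\kappa^a/m_i)^{1/p}$. Since $\prod_ir_i=1$, we have $\rho(\diag(1/r)P)=1$. Take $A_0=M/\epsilon$, with $M$ from \eqref{eq:rank}. As $\epsilon\to0$, we have $x\to\one$, and hence
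\[
\|M\|_{p,m}^p\longrightarrow\frac{\kappa^a}{1-a+a\kappa}<\gamma^p .
\]
For small $\epsilon$ we may thus take $c=\gamma/\|M\|_{p,m}>1$. Then $\diag(z)A=cM$ has norm $\gamma$, and $\cR\le\gamma<1$. For $p=1$, we have $m^T(cM)=\gamma m^T$, so $\cR=\gamma$ and $\ell^\cA=m$, while $\ell^\cB=\one$.

(b) By continuity, there is $\sigma>1$ with $\sigma^2(2\sigma-1)<\kappa$ and $\theta_0:=(2\sigma-1)/\sigma^2<\gamma$. Take
\[
P=\begin{pmatrix}1-1/\sigma&1/\sigma\\1&0\end{pmatrix},\qquad
Q=\begin{pmatrix}0&1\\1/\sigma&1-1/\sigma\end{pmatrix},\qquad
r=\begin{pmatrix}2-1/\sigma\\1/\sigma\end{pmatrix}.
\]
Direct multiplication shows that $\diag(1/r)P$ fixes $(1,\sigma)^T$, and that $\diag(r)Q$ multiplies $(\sigma,1)^T$ by $\theta_0$. Put
\[
(A_0)_{ij}=\frac{x_iQ_{ij}}{s_ix_j},\qquad
\delta^\cA=\Big(\frac{s_1}{x_1^2},\frac{\sigma s_2}{x_2^2}\Big),\qquad
\delta^\cB=(\sigma,1).
\]
Both $\diag(\delta^\cA)A_0$ and $\diag(\delta^\cB)B$ are symmetric. As $\epsilon\to0$, the mismatch $\osc(\delta^\cA/\delta^\cB)$ tends to $\sigma^2r_1/r_2=\sigma^2(2\sigma-1)<\kappa$. Finally, $\diag(z)A_0$ is similar to $\diag(r)Q$, so $c=\gamma/\theta_0>1$ gives $\cR=\gamma$.
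\end{proof}

Since $1/S(\kappa)$ and $\theta(\kappa)$ tend to zero, no fixed positive bound on $\cR$ guarantees global extinction, even on undirected layers.

\begin{remark}[Loops]
The loops in these examples can be removed. Replace $A$ and $B$ by their Kronecker products with $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and duplicate the healing rates and weights. The layers stay strongly connected because each had a cycle of odd length. The spectral radii, norms and mismatches above are unchanged.
\end{remark}

\begin{remark}[The Second Invasion Number]\label{rem:two}
Requiring $(\bar x,0)$ to be unstable is no substitute for the margin. In example (b), add a third node to the layer of $\cB$ only, with healing rate $1$ and a loop of rate $2$. Join it to node $1$ by an undirected edge of rate $\zeta>0$. The mismatch is unchanged and $\cR$ does not increase. The equilibrium $(\bar x,0)$ is now unstable, since $\rho(\diag(\one-\bar x)B)\ge2$. For $\zeta=0$ the system decouples, and $(\bar x,(0,0,\frac12))$ is exponentially stable. A small sublevel set of a quadratic Lyapunov function around this point remains forward invariant for small $\zeta$. Hence global extinction still fails.
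\end{remark}

\subsection{Uniqueness of the Weight}

Theorem~\ref{thm:sharp} chooses an unfavorable competitor. The last result holds for every competitor.

\begin{prop}\label{prop:weight}
Fix a strongly connected layer with $\rho(B)>1$, a number $p\ge1$, and a weight $m\gg0$ on $V^B$. The following are equivalent.
\begin{itemize}
\item[(i)] Every strongly connected layer on $V^A=V^B$ with $\|\diag(z)A\|_{p,m}<1$ has global extinction.
\item[(ii)] The weight $m$ is proportional to $\pi/\bar y^p$.
\end{itemize}
\end{prop}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (i). Conversely, suppose that $k=m\bar y^p/\pi$ is not constant. For small $\epsilon>0$, put
\[
y=\tfrac12\bar y(\one+\epsilon k),\qquad s=y/(By),\qquad x=\one-s-y,\qquad r=z/s .
\]
Then $r=(\one+\epsilon Pk)/(\one+\epsilon k)$ and $x=\frac12\bar y+O(\epsilon)\gg0$. Therefore
\[
\|rx\|_{p,m}^p-\|x\|_{p,m}^p=\frac{p\,\epsilon}{2^p}\sum_{i,j}\pi_iP_{ij}k_i(k_j-k_i)+O(\epsilon^2).
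\]
By stationarity, the sum equals $-\frac12\sum_{i,j}\pi_iP_{ij}(k_i-k_j)^2$, which is negative because $P$ is irreducible. For small $\epsilon$, the matrix \eqref{eq:rank} thus has norm less than one. With $A=\diag(1/z)M$, the positive point $(x,y)$ is an equilibrium, so (i) fails.
\end{proof}

\section{Summary and Future Work}

For the mean-field model on overlapping, strongly connected layers with an endemic competitor, the local test of \cite{W} becomes a global one after an explicit reduction of its threshold. The reduced threshold is $1/S(\kappa)$ on directed layers and $\theta(\kappa)$ on undirected layers, for the respective mismatches $\kappa$. Neither can be raised as a function of $\kappa$, and both are compatible with convex allocation.

Several questions remain. We have bounded $C_{\rm glob}$, but we have not given a method that computes it exactly. The reduction to equilibria uses monotonicity, which is lost when a third process is added. Finally, none of the results here concerns the stochastic process, and it would be useful to know on which networks the same margins control its extinction time.

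\appendix

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Local exponential stability is Proposition~\ref{prop:local}. To prove attraction, fix a solution with $y(0)\neq0$.

We first check that $y(T)\gg0$ on $V^B$ for every $T>0$. There are constants $c_1,c_2>0$ such that $\dot s_i\ge c_1(1-s_i)-c_2s_i$, so $s(t)\gg0$ for $t>0$. Also $y(T/2)\ne0$, because $\dot y_i\ge-\delta_i^\cB y_i$. On $[T/2,T]$ we therefore have $\dot y\ge Ly$ for a constant irreducible matrix $L$ with nonnegative off-diagonal entries. Hence $y(T)\ge e^{LT/2}y(T/2)\gg0$.

Let $(\xi(t),0)$ be the solution with $\xi(0)=\one$ on $V^A$. By (M1), $x(t)\le\xi(t)$. Since $\dot\xi(0)\ll0$, (M2) shows that $\dot\xi\le0$ and that $\xi(t)\ll\one$ for $t>0$. Moreover, $\xi(t)\to\bar x$. We have $\rho(\diag(\one-\bar x)B)>1$: if $\bar x=0$ this is the assumption on $B$, and otherwise it holds because $(\bar x,0)$ is not an obstruction. Choose $T>0$ such that
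\[
\lambda=\rho\big(\diag(\one-\xi(T))B\big)>1,
\]
and let $w$ be the right Perron vector of this matrix.

For small $\epsilon>0$, the point $(\xi(T),\epsilon w)$ lies in $\Delta$, and $(x(T),y(T))\preceq(\xi(T),\epsilon w)$. Decreasing $\epsilon$ if necessary, the velocity at this point satisfies
\[
\dot x\le\dot\xi(T)\le0,\qquad
\dot y_i=\epsilon\,\delta_i^\cB w_i\big(\lambda-1-\epsilon(Bw)_i\big)\ge0 .
\]
By (M2), the solution starting there converges to an equilibrium $(x^+,y^+)$ with $y^+\ge\epsilon w\gg0$. The equation $\diag(s^+)By^+=y^+$ gives $\rho(\diag(s^+)B)=1$. As there is no obstruction, $x^+=0$, and so $y^+=\bar y$. By (M1), $x(t)\to0$ and $\liminf y(t)\ge\bar y$. Together with $\limsup y(t)\le\bar y$, this proves the lemma.
\end{proof}

\end{document}
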